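\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sK}{\mathsf K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\loc}[1]{[\![#1]\!]}

\title{The Truncation Error of the Neural Tangent Hierarchy:\\ Sharp Exponents and a Dichotomy in the Activation}
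\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Yau described gradient flow on a network of width $m$ by an infinite system of differential equations, the neural tangent hierarchy (NTH). They proved that cutting the system at an even level $p$ changes the outputs at time $t$ by $O(t^{p+1}/m^{p/2})$, within a time window shorter than $\sqrt m$.

We determine how far this can be improved. For one hidden layer and every smooth nonlinear activation with bounded derivatives, the worst-case error of level $p$ is $(t^\kappa/m)^{\lfloor p/2\rfloor}$ at times below $m^{1/\kappa}$, up to an arbitrarily small power of $m$. The exponent $\kappa$ takes only two values. It is $1$ if the activation is an entire function of growth $e^{o(|z|^2)}$, such as sine. It is $2$ for all others, including tanh, sigmoid, softplus and GELU. For these, exactly one factor of $t$ can be removed from the bound of Huang and Yau, and no level remains polynomially accurate up to time $\sqrt m$. For sine, every level is accurate on arbitrary bounded data until time almost $m$.
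\end{abstract}

\section{Introduction}

A wide neural network trained for a short time behaves like a kernel method \cite{JGH}. The neural tangent hierarchy of Huang and Yau \cite{HY} refines this picture by adding finite width corrections one level at a time. Fitting $n$ samples can take time of order $n$ or more, so the value of such an expansion depends on how its error grows with time. \emph{How accurate is a given level of the hierarchy after a long time, and when does it stop being accurate at all?}

We answer this question for the model of \cite{HY} with one hidden layer,
\begin{equation}
f(x,\theta)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(w_i\cdot x),\qquad
L(\theta)=\frac1{2n}\sum_{\al=1}^n\big(f(x_\al,\theta)-y_\al\big)^2 .
\end{equation}
The neurons start from independent standard Gaussian vectors $\theta_i=(a_i,w_i)$, and both layers follow the gradient flow $\partial_t\theta(t)=-\nabla L(\theta(t))$. We write $f(t)\in\R^n$ for the vector of outputs on the training inputs. On $\R^n$ we use the normalized inner product and norm
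\[
\langle u,v\rangle=\frac1n\sum_\al u_\al v_\al,\qquad \|v\|=\langle v,v\rangle^{1/2}.
\]

\subsection{Neural Tangent Hierarchy}

Starting from $K^{(1)}(x)=f(x,\theta)$, define
\[
K^{(j+1)}(x_{\al_1},\dots,x_{\al_j},x_\beta)=\nabla_\theta K^{(j)}(x_{\al_1},\dots,x_{\al_j})\cdot\nabla_\theta f(x_\beta,\theta).
\]
Then $K^{(2)}$ is the neural tangent kernel (NTK). By the chain rule, the values $K_t^{(j)}$ along the flow satisfy
\begin{equation}\label{e:NTH}
\partial_tK_t^{(j)}(x_{\al_1},\dots,x_{\al_j})=\frac1n\sum_{\beta=1}^nK_t^{(j+1)}(x_{\al_1},\dots,x_{\al_j},x_\beta)\,(y_\beta-f_\beta(t)),\qquad j\ge1 .
\end{equation}
The \emph{truncated NTH of level $p$} keeps the equations with $j<p$, keeps their initial values, and freezes $K^{(p)}$ at its initial value. We denote its output by $\tilde f(t)$. Level $2$ is the linearized network.

Theorem 2.6 of \cite{HY} holds at any fixed depth. It assumes that $p$ is even, that the inputs have norm of order one, that any $2p+1$ of them are uniformly linearly independent, and that the matrix $[K_0^{(2)}(x_\al,x_\beta)]$ has least eigenvalue at least $\lambda$. It gives
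\begin{equation}\label{e:HY}
\|f(t)-\tilde f(t)\|\lesssim\frac{(1+t)t^{p-1}}{m^{p/2}}\min\Big\{t,\frac n\lambda\Big\}
\quad\text{for}\quad
t\le\frac{\min\{\sqrt{\lambda m/n},\,m^{p/(2p+2)}\}}{(\ln m)^C}.
\end{equation}
For $1\le t\le n/\lambda$ the bound is of order $t\,(t^2/m)^{p/2}$.

\subsection{Contribution}

By energy dissipation, a typical neuron moves only $O(\sqrt{t/m})$ in time $t$. One might therefore expect the true expansion parameter to be $t/m$ rather than $t^2/m$. We show that this is right for a precisely described class of activations and wrong for all others.
\begin{itemize}
\item For every activation outside this class and every level $p$, we construct well-conditioned data with bounded labels on which the error is essentially $(t^2/m)^{\lfloor p/2\rfloor}$. This covers all three smooth activations named in \cite{HY}. We also prove the matching upper bound.
\item For activations in the class, we prove that the error is essentially at most $(t/m)^{\lfloor p/2\rfloor}$, and we construct data that attain this. Neither upper bound needs an eigenvalue condition or linearly independent inputs.
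\item We deduce the width that each level needs to follow training to equilibrium, in the Euclidean norm used in \cite{HY}. For the NTK, the width $n^{7/2}$ obtained there can be lowered to $n^{5/2}$ for tanh and to $n^{3/2}$ for sine. Neither exponent can be lowered further.
\end{itemize}

\subsection{Notations}

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\sigma$ and on fixed parameters such as $p,R,\tau,\eps$. They never depend on $m$, $n$ or the input dimension. In upper bounds, $n^{o(1)}$ denotes a factor that is at most $C_\eps n^\eps$ for every $\eps>0$. An event holds \emph{with high probability} if its complement has probability $O(m^{-C})$ for every $C$.

The letter $Z$ denotes a standard normal variable, and $|\cdot|$ is the Euclidean norm of a vector or tensor. For a function $F$ of a standard Gaussian vector, $\|F\|_s$ is its $L^s$ norm and $\|F\|_{J,s}=\sum_{j=0}^J\||\nabla^jF|\|_s$.

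\subsection{Related Work}

Dyer and Gur-Ari \cite{DG} obtained higher order corrections to the NTK by diagrammatic methods. The NTH was extended to residual networks in \cite{LLY}, and a different higher order scheme was studied in \cite{Tay}. We know of no earlier result that identifies the joint dependence of the truncation error on time, width and level.

The closest work concerns level $2$. Improving on \cite{COB}, Boix-Adser\`a and Littwin \cite{BL} bounded the linearization error of a general smooth model. In the present scaling their bound is $O(t/\sqrt m)$, and they showed that it is tight for a quadratic model with one parameter. We find that for randomly initialized networks the worst case is the square of this bound when $\kappa=2$, and smaller still when $\kappa=1$. Nguyen and M\"ucke \cite{NM} give sufficient widths in terms of training time under a source condition on the target. In the mean-field scaling, Wang and Yang \cite{WY} prove lower bounds on the width for specially chosen initial laws.

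Several of our tools have known sources. Shamir \cite{Sh} showed that periodic targets on Gaussian inputs produce exponentially small gradients for most weights. Our example exploits the exceptional weights. Comparing an empirical kernel with its regularized mean is standard for random features \cite{RR}, where hypercontractivity has also been used \cite{MMM}. Leave-one-out arguments for gradient methods were developed in \cite{MWCC}. The M\"obius flow in Lemma \ref{l:cancel} is familiar from coupled oscillators \cite{MMS}. The extra smallness of the kernels of odd order was observed, entrywise, in \cite{HY}.

\section{Main results}

\begin{assumption}\label{a:sigma}
The activation $\sigma$ is smooth and not affine, and $\sigma^{(j)}$ is bounded for every $j\ge1$.
\end{assumption}

We say that $\sigma$ has \emph{minimal type} if it extends to an entire function with $|\sigma(z)|\le C_\eta e^{\eta|z|^2}$ for every $\eta>0$. Set
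\[
\kappa=\begin{cases}1&\text{if $\sigma$ has minimal type,}\\ 2&\text{otherwise.}\end{cases}
\]
For example, $\kappa=1$ for $\sin z$ and $z+\sin^2z$. We have $\kappa=2$ for tanh, sigmoid and softplus, which are not entire, and for erf and GELU, which grow too fast on the imaginary axis.

\begin{assumption}\label{a:data}
The data do not depend on the initialization. For a constant $R$, they satisfy $|x_\al|\le R$, $|y_\al|\le1$ and $n\le m^R$.
\end{assumption}

Call a data set \emph{$R$-regular} if $|x_\al|\le R$, $|y_\al|\le 1$ and $[x_\al\cdot x_\beta]\succeq R^{-2}I_n$. Such data satisfy the input assumptions of \cite{HY} for all $p$. If $n\le m^R$, they also have $\lambda\gtrsim1$ with high probability. Indeed, by the Schur product theorem the NTK matrix dominates the diagonal matrix with entries $R^{-2}m^{-1}\sum_ia_i^2\sigma'(w_i\cdot x_\al)^2$.

Our first result is the lower bound.

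\begin{theorem}\label{t:lower}
Under Assumption \ref{a:sigma}, fix $p\ge2$, $0<\tau<1/\kappa$ and $\eps>0$, and put $T=m^\tau$. There is a constant $R$ such that for infinitely many widths $m$ there is a deterministic $R$-regular data set of size $n\in[T,m^\eps T]$ on which, with probability $1-o(1)$,
\begin{equation}
\|f(T)-\tilde f(T)\|\ge m^{-\eps}\Big(\frac{T^\kappa}m\Big)^{\lfloor p/2\rfloor}.
\end{equation}
If $\kappa=1$, or if $\sigma$ is tanh, sigmoid, softplus, erf or GELU, this holds for all large $m$.
\end{theorem}

For $\tau<1/3$ and small $\eps$, these examples lie inside the time window of \eqref{e:HY}. So when $\kappa=2$, at most one factor of $t$ can be removed from \eqref{e:HY}, even under all its hypotheses. Letting $\tau\uparrow1/\kappa$ shows that no level has worst-case error $O(m^{-c})$ on $[0,m^{1/\kappa}]$, for any $c>0$. In particular, the exponents $p/(2p+2)$ in \eqref{e:HY} tend to the optimal value for the usual activations.

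The second result shows that the examples are the worst possible.

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:sigma} and \ref{a:data}, fix $p\ge2$, $0<\tau<1/\kappa$ and $\eps>0$, and put $T=m^\tau$. With high probability, the truncated NTH has a solution on $[0,T]$ and
\begin{equation}
\sup_{t\le T}\|f(t)-\tilde f(t)\|\le m^{\eps}\Big(\frac{T^\kappa}m\Big)^{\lfloor p/2\rfloor}.
\end{equation}
\end{theorem}

Here the input dimension is arbitrary, $n$ may exceed the number of parameters, and the NTK may be singular. The two theorems also show that an odd level has the same worst-case exponent as the even level below it. Hence the restriction to even $p$ in \eqref{e:HY} cannot be dropped.

On regular data, the linearized network reaches polynomially small loss in time $O(n\ln n)$. The next statement gives the width needed to follow the true network for that long.

\begin{corollary}\label{c:width}
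Under Assumption \ref{a:sigma}, let $p$ be even, $\gamma>0$, and $\Delta(t)^2=\sum_\al(f_\al(t)-\tilde f_\al(t))^2$.
\begin{enumerate}
\item[(i)] If $\gamma>\kappa+1/p$, $m\ge n^\gamma$ and Assumption \ref{a:data} holds, then $\sup_{t\le n(\ln n)^2}\Delta(t)\to0$ in probability as $m\to\infty$.
\item[(ii)] If $\gamma<\kappa+1/p$, there are a constant $R$ and a sequence of $R$-regular data sets, widths $m\ge n^\gamma$ and times $T\le n$ along which $\Delta(T)\to\infty$ in probability.
\end{enumerate}
\end{corollary}

\section{Technique overview}\label{s:overview}

Throughout, $k\ge3$ is the least odd integer with $k\ge p$, and $q=k+1$. Thus $k-1=2\lfloor p/2\rfloor$.

Consider the following functions of a single neuron $(a,w)$:
\[
\phi_x=a\,\sigma(w\cdot x),\qquad \phi_v=\frac1n\sum_\al v_\al\phi_{x_\al}\quad(v\in\R^n).
\]
For a function $F$ let $X_F=\nabla F\cdot\nabla$, and write $X_v=X_{\phi_v}$. Averaging each argument of $K_t^{(j+1)}$ against a vector in $\R^n$ gives
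\[
K_t^{(j+1)}(v_0,\dots,v_j)=m^{-(j+1)/2}\sum_{i=1}^m\big(X_{v_j}\cdots X_{v_1}\phi_{v_0}\big)(\theta_i(t)).
\]
By the Leibniz rule, $X_{F_j}\cdots X_{F_1}F_0$ is a sum of $j!$ terms indexed by trees on $\{0,\dots,j\}$. Each term contracts the tensors $\nabla^{\deg l}F_l$ along the edges of its tree. Hence
\begin{equation}\label{e:tree}
|X_{F_j}\cdots X_{F_1}F_0|\le j!\prod_{l=0}^j\max_{1\le e\le j}|\nabla^eF_l| .
\end{equation}

For paths $u_1,\dots,u_j$ in $\R^n$, define the path $N_{j,i}(u_1,\dots,u_j)$ by
\begin{equation}\label{e:defN}
\langle v,N_{j,i}(u_1,\dots,u_j)(t_1)\rangle=m^{-\frac{j+1}2}\int_{t_1>t_2>\dots>t_j>0}\big(X_{u_j(t_j)}\cdots X_{u_1(t_1)}\phi_v\big)(\theta_i)\,dt_2\cdots dt_j .
\end{equation}
Let $N_j=\sum_iN_{j,i}$ and $N_j(u)=N_j(u,\dots,u)$. The linear operator $N_1$ is the initial NTK. Its mean $\sK$ is given by $\langle u,\sK v\rangle=\E[\nabla\phi_u\cdot\nabla\phi_v]$. Integrating the truncated NTH from the top level down shows that $\tilde r=y-\tilde f$ solves
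\begin{equation}\label{e:trunc}
\partial_t\tilde r=-\sum_{j=1}^{p-1}N_j(\tilde r).
\end{equation}
Set
\begin{equation}\label{e:defM}
r^0(t)=e^{-t\sK}(y-f(0)),\qquad(\cL g)(t)=\int_0^te^{-(t-t')\sK}g(t')\,dt',\qquad \cM=\cL\sum_{j=p}^kN_j(r^0).
\end{equation}
In Appendix \ref{s:prior} we prove that $\cM$ is the leading term of $f-\tilde f$.

The following informal picture explains the dichotomy. The labels stay unfitted until time $T$ if $\|\phi_y\|_2^2\ll1/T$. The error in the direction $y$ is then about
\[
\frac{T^k}{m^{(k-1)/2}}\,\Lambda(\phi_y),\qquad\text{where }\Lambda(F):=\E[X_F^kF],
\]
and $\Lambda(\phi_y)$ behaves like the $q$-th moment of $\phi_y$. If $\sigma$ has minimal type, hypercontractivity forces $\phi_y$ to be spread evenly over the neurons, and this moment is at most about $T^{-q/2}$. Otherwise a sinusoidal target in dimension of order $\ln T$ makes $\phi_y$ nearly of order one on a fraction $1/T$ of the neurons. The moment is then about $T^{-1}$. These two values give $\kappa=1$ and $\kappa=2$.

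One difficulty is that $\Lambda$ is a signed sum of $k!$ terms, which could cancel. We remove it by multiplying $\phi_y$ by a polynomial in one extra weight, taken from a finite list that depends only on $k$. We then realize the product by a data set, using finite differences in the inputs. This is done in Appendix \ref{s:initial}. Appendix \ref{s:proofs} completes the proofs.

\section{Discussion and future directions}

We have found the exponents of the worst-case truncation error for every level and every activation satisfying Assumption \ref{a:sigma}. Some questions remain.

Firstly, our proofs are for one hidden layer. The lower bound therefore constrains any version of \eqref{e:HY} stated for all depths, but we have not determined the exponents at a given larger depth.

Secondly, when $\kappa=2$ the constant $R$ in Theorem \ref{t:lower} may grow as $\eps\to0$, as the assumptions of \cite{HY} allow. If the input norms are prescribed in advance, activations such as erf may have intermediate exponents.

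Thirdly, we assume that all derivatives of $\sigma$ are bounded, while \cite{HY} needs only $2p+1$ of them. The least smoothness required for Theorem \ref{t:upper} when $\kappa=2$ is left open.

\appendix

\section{Initial Estimates}\label{s:initial}

This appendix concerns a single Gaussian neuron, and the width plays no role. We use two standard inequalities for Hilbert space valued random variables and $s\ge2$.
\begin{itemize}
\item \emph{Hypercontractivity} \cite[Chapters 9 and 11]{OD}. A polynomial $P$ of degree $l$ in independent Gaussians, or in independent signs, satisfies $\|P\|_s\le(s-1)^{l/2}\|P\|_2$. The vector case follows from the scalar case by Minkowski's inequality.
\item \emph{Marcinkiewicz--Zygmund.} Centered i.i.d.\ variables satisfy $\|n^{-1}\sum_{\al\le n}Y_\al\|_s\le C_sn^{-1/2}\|Y_1\|_s$.
\end{itemize}
Suppose $|x_\al|\le R$. The Cauchy--Schwarz inequality gives, for all $j\ge0$,
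\begin{equation}\label{e:triv}
|\nabla^j\phi_v|\le C_jB\|v\|,\qquad B=(1+|a|)\Big(1+\frac1n\sum_\al(w\cdot x_\al)^2\Big)^{1/2},
\end{equation}
and $\|B\|_s\lesssim1$ for every $s$. Since $\phi_v$ is linear in $a$, we also have
\begin{equation}\label{e:L2K}
\|\phi_v\|_2^2=\|\partial_a\phi_v\|_2^2\le\|\nabla\phi_v\|_2^2=\langle v,\sK v\rangle .
\end{equation}

\begin{lemma}\label{l:interp}
Suppose $|x_\al|\le R$, $\|v\|\le1$ and $\|\phi_v\|_2\le\beta\le1$. For fixed $J$, $s\ge2$ and $0<\eps<1$,
\[
\|\phi_v\|_{J,s}\lesssim\beta^{2/s-\eps},\qquad\text{and if $\kappa=1$,}\quad\|\phi_v\|_{J,s}\lesssim\beta^{1-\eps}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_l$ be the projection on Hermite polynomials of degree $l$, and let $c_l=\sup_{|x|\le R}\|\Pi_l\phi_x\|_2$. The identity
\[
\|\nabla^jF\|_2^2=\sum_l l(l-1)\cdots(l-j+1)\|\Pi_lF\|_2^2,
\]
applied to $\phi_x$, shows that $c_l$ decays faster than every power of $l$.

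If $\kappa=1$, Cauchy's estimate on a circle of radius $\sqrt{l/\eta}$ gives $|\sigma^{(l)}(z)|\le C_\eta\,l!\,(\eta/l)^{l/2}e^{2\eta z^2+2l}$ for real $z$. For $\eta\le1/(8R^2)$ it follows that
\[
\|\Pi_{l+1}\phi_x\|_2=\frac{|x|^l\,|\E\sigma^{(l)}(|x|Z)|}{\sqrt{l!}}\le C'_\eta(e^4R^2\eta)^{l/2}.
\]
So in this case $c_l$ decays faster than every exponential.

We have $\|\Pi_l\phi_v\|_2\le\min(\beta,c_l)\le\beta^{1-\eps}c_l^\eps$. By hypercontractivity,
\[
\|\nabla^j\phi_v\|_s\le\beta^{1-\eps}\sum_{l\ge1}(s-1)^{l/2}l^{j/2}c_l^\eps .
\]
The series converges if $s=2$ or $\kappa=1$. For the remaining case, interpolate between the bound for $s=2$ and the bound $\|\phi_v\|_{J,S}\lesssim1$ from \eqref{e:triv}, with $S$ large.
\end{proof}

The next lemma rules out cancellation in $\Lambda(F)=\E[X_F^kF]$.

\begin{lemma}\label{l:cancel}
There are $c>0$ and a finite set $\mathcal Q$ of even polynomials in one variable, depending only on $k$, with the following property. Let $U$ be a smooth function of a standard Gaussian vector, with derivatives of polynomial growth, and let $b$ be one more Gaussian coordinate. Then
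\[
\max_{Q\in\mathcal Q}|\Lambda(U\cdot Q(b))|\ge c\,\|U\|_q^q .
\]
\end{lemma}

\begin{proof}
In the tree expansion, split the contraction along each edge into the $b$ direction and the other directions. By independence,
\begin{equation}\label{e:split}
\Lambda(UQ)=\E[U^q]\,\Lambda(Q)+\sum_{\mathbf e}A_{\mathbf e}(U)M_{\mathbf e}(Q),\qquad M_{\mathbf e}(Q)=\E\prod_{l=0}^kQ^{(e_l)}(b).
\end{equation}
The first term collects the contributions with all $k$ edges in the $b$ direction. The sum is over $e_0+\dots+e_k\le2k-2$, and $A_{\mathbf e}(U)$ does not depend on $Q$.

We claim that, as a function on even polynomials, $\Lambda$ is not a linear combination of the $M_{\mathbf e}$. If it were, the same relation would hold for $Q(b)=\cos(\omega b)$, by dominated convergence of the Taylor polynomials. For this $Q$ we have $M_{\mathbf e}(Q)=O(\omega^{2k-2})$ and $\Lambda(Q)=\omega^{2k}\,\E P(\omega b)$, where $P=X_{\cos}^k\cos$ is a trigonometric polynomial. Letting $\omega\to\infty$ would show that $P$ has mean zero over a period.

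Now $P(b)$ is the $k$-th derivative at $t=0$ of $\cos b(t)$, where $\dot b=-\sin b$ and $b(0)=b$. The variable $z=e^{\ii b}$ solves $\dot z=(1-z^2)/2$, so
\[
z(t)=\frac{z(0)+\tanh(t/2)}{1+z(0)\tanh(t/2)} .
\]
Its average over $|z(0)|=1$ is $\tanh(t/2)$. All odd derivatives of $\tanh$ at $0$ are nonzero, so $P$ has nonzero mean. This proves the claim.

By the claim, the span of the vectors $(\Lambda(Q),(M_{\mathbf e}(Q))_{\mathbf e})$ contains $(1,0,\dots,0)$. So there are finitely many even polynomials $Q_j$ and constants $c_j$ for which \eqref{e:split} gives $\sum_jc_j\Lambda(UQ_j)=\E[U^q]$ for all $U$. Since $q$ is even, the lemma follows.
\end{proof}

Fix an even $D\ge2$ that bounds the degrees in $\mathcal Q$, and put $g=\sigma^{(D)}$. The function $g$ is bounded. It is not constant, because Assumption \ref{a:sigma} excludes polynomials. We now realize products $UQ$ by data sets.

\begin{lemma}\label{l:realize}
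Fix $\mu,\zeta_0,R_0>0$. For each $n$, let $(\xi,\chi)\in\R^d\times[-1,1]$ be random, where $d$ may depend on $n$. Assume $\PP(|\xi|>R_0)\le1/(4n)$ and $\E|\xi|^s\le C_s$ for all $s$. Set
\[
U(a,w)=a\,\E\big[\chi\,g(w\cdot\xi+\sqrt{\zeta_0}Z)\big].
\]
For large $n$ there is an $R$-regular data set, with $R=R(R_0,\zeta_0)$, whose inputs have the form
\[
x_\al=(\xi_\al,u_\al,\sqrt{\zeta_\al}\,e_\al)\in\R^d\times\R\times\R^n,\qquad \xi_\al\in\operatorname{supp}\xi,
\]
and which has the following property. Write the hidden weight as $(w,b,z)$. For some $Q\in\mathcal Q$ and $c\asymp1$, the function $\bar\phi=cn^{-\mu}U(a,w)Q(b)$ satisfies
\begin{equation}\label{e:realize}
\|\phi_y-\bar\phi\|_{k,q}\lesssim n^{-1/2},\qquad|\Lambda(\bar\phi)|\gtrsim n^{-q\mu}\|U\|_q^q .
\end{equation}
\end{lemma}

\begin{proof}
Choose $Q=\sum_{j\text{ even}}Q_jb^j$ by Lemma \ref{l:cancel}. This gives the second bound, because $\Lambda$ is homogeneous of degree $q$. Define
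\[
\Psi(u,\zeta)=a\,\E\big[\chi\,\sigma(w\cdot\xi+ub+\sqrt\zeta Z)\big],\qquad \mathcal D=\sum_{j\text{ even}}Q_j\,\partial_u^j(2\partial_\zeta)^{(D-j)/2}.
\]
By the heat equation, $2\partial_\zeta$ acts by differentiating $\sigma$ twice. Hence $\mathcal D\Psi(0,\zeta_0)=UQ$.

Let $\eta=n^{-\mu/D}$, and fix $M\ge D$ with $\eta^M\le n^{-1/2}$. The operator $\mathcal D$ has order at most $D$. So Lagrange interpolation gives weights with $|c_{ij}|\le C_1$, for a constant $C_1$, such that
\[
\sum_{i,j=0}^Mc_{ij}P(i\eta,\zeta_0+j\eta)=\eta^D\mathcal DP(0,\zeta_0)
\]
for all polynomials $P$ of degree at most $M$. Near $(0,\zeta_0)$, the derivatives of $\Psi$ of order $M+1$ in $(u,\zeta)$ are bounded in the norm $\|\cdot\|_{k,q}$. Taylor's theorem gives
\begin{equation}\label{e:stencil}
\Big\|\sum_{i,j}c_{ij}\Psi(i\eta,\zeta_0+j\eta)-n^{-\mu}UQ\Big\|_{k,q}\lesssim n^{-1/2}.
\end{equation}

For each $\al\le n$, draw independently a copy $(\xi_\al,\chi_\al)$ of $(\xi,\chi)$ and a uniform pair $(i,j)\in\{0,\dots,M\}^2$. Set $u_\al=i\eta$, $\zeta_\al=\zeta_0+j\eta$ and $y_\al=\chi_\al c_{ij}/C_1$. Then
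\[
\phi_y=\frac1n\sum_\al y_\al\,a\,\sigma(w\cdot\xi_\al+u_\al b+\sqrt{\zeta_\al}z_\al).
\]
Conditionally on $(a,w,b)$, the summands are i.i.d. Their mean is $c$ times the sum in \eqref{e:stencil}, with $c=C_1^{-1}(M+1)^{-2}$. By the Marcinkiewicz--Zygmund inequality, $\phi_y$ and its derivatives in $(a,w,b)$ are within $O(n^{-1/2})$ of their conditional means, in $L^q$ over the data and the neuron together.

The part of $\nabla^j\phi_y$ that involves a $z$ derivative is a sum over $\al$ of mutually orthogonal tensors. These have norms at most $C(1+|a|)(1+|\xi_\al|)^j/n$, so this part is also $O(n^{-1/2})$ in $L^q$.

By Markov's inequality, the first bound in \eqref{e:realize} holds with probability at least $1/2$ over the data. With probability at least $3/4$, all $|\xi_\al|\le R_0$. Fix an outcome with both properties. Its Gram matrix dominates $\zeta_0I_n$, because of the last block of coordinates.
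\end{proof}

The next lemma produces the rare neurons.

\begin{lemma}\label{l:rare}
Suppose $\kappa=2$, and fix $\mu>0$. There are $\zeta_0,R_0$ and, for infinitely many $n$, pairs $(\xi,\chi)$ as in Lemma \ref{l:realize} such that
\[
\|U\|_2^2\lesssim n^{-1},\qquad\|U\|_q^q\ge n^{-1-\mu}.
\]
\end{lemma}

\begin{proof}
Let $G(\rho,\Omega)=\E[g(\rho Z)e^{\ii\Omega Z}]$, and fix a large integer $L\ge2$. There is $\rho_0>0$ such that
\begin{equation}\label{e:freq}
|G(\rho_0,\Omega)|\ge e^{-\Omega^2/L^2}\quad\text{for arbitrarily large }\Omega .
\end{equation}
Otherwise, Fourier inversion would show, for every $\rho>0$, that $g(\rho z)e^{-z^2/2}$ extends to an entire function bounded by $C_\rho e^{L^2|z|^2/4}$. Then $|g(z)|\le C_\rho e^{L^2|z|^2/\rho^2}$ for every $\rho$. Integrating $D$ times, $\sigma$ would have minimal type.

Take a large $\Omega$ as in \eqref{e:freq}. Set
\[
d=\lceil\Omega^2/L^2\rceil,\qquad n=L^{d-1},\qquad \mathsf u_0=(1-2L^{-2})^{1/2},\qquad\omega=\Omega/\mathsf u_0,\qquad\zeta_0=\rho_0^2/L^2 .
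\]
Let $\xi=\rho_0\mathsf g/\sqrt d$, with $\mathsf g$ standard Gaussian in $\R^d$. Since $\PP(|\xi|>\rho_0(1+t))\le e^{-dt^2/2}$, the conditions on $\xi$ hold with a constant $R_0$. Define
\[
\psi(w)=\E\big[e^{\ii\omega\mathsf g_1}g(w\cdot\xi+\sqrt{\zeta_0}Z)\big].
\]
Write $\mathsf u=w_1/\sqrt d$, $\mathsf v=|(w_2,\dots,w_d)|/\sqrt d$ and $S^2=\mathsf u^2+\mathsf v^2+L^{-2}$. The argument of $g$ is Gaussian, with standard deviation $\rho_0S$ and correlation $\mathsf u/S$ with $\mathsf g_1$. Conditioning on it gives
\begin{equation}\label{e:psi}
\psi(w)=\exp\Big(-\frac{\omega^2}2\Big(1-\frac{\mathsf u^2}{S^2}\Big)\Big)\,G\Big(\rho_0S,\frac{\omega\mathsf u}S\Big).
\end{equation}

\emph{Second moment.} We have $1-\mathsf u^2/S^2\ge Y:=\mathsf v^2/(\mathsf u^2+\mathsf v^2)$. The variable $Y$ has law $\mathrm{Beta}(\ell,\frac12)$ with $\ell=(d-1)/2$. Rescaling the Beta integral gives $\PP(Y\le t)\le t^\ell$. Since $G$ is bounded and $\omega^2\ge2\ell L^2$,
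\[
\|\psi\|_2^2\lesssim\E e^{-\omega^2Y}\le\int_0^\infty\omega^2e^{-\omega^2t}t^\ell\,dt\le(\ell/\omega^2)^\ell\le L^{-(d-1)}=n^{-1}.
\]

\emph{$q$-th moment.} At $(\mathsf u,\mathsf v)=(\mathsf u_0,1/L)$ we have $S=1$, and \eqref{e:psi} gives
\[
|\psi|=e^{-\omega^2/L^2}|G(\rho_0,\Omega)|\ge e^{-3d}.
\]
By its definition, $\psi$ is Lipschitz in $w/\sqrt d$ with constant $\rho_0\sup|g'|$. So for large $d$, we have $|\psi|\ge e^{-3d}/2$ when $\mathsf u-\mathsf u_0$ and $\mathsf v-1/L$ both lie in $[0,e^{-4d}]$.

The variables $\mathsf u$ and $\mathsf v$ are independent. On this square the density of $\mathsf u$ is at least $e^{-d}$, and that of $\mathsf v$ is at least $\mathsf v^{d-2}e^{-d\mathsf v^2/2}\ge(eL)^{-d}$. Therefore
\[
\|\psi\|_q^q\ge2^{-q}e^{-(3q+10)d}L^{-d}.
\]
If $\mu\ln L>3q+10$, this exceeds $2^qn^{-1-\mu}$ for large $d$. Finally, take $\chi=\cos(\omega\mathsf g_1)$ or $\chi=\sin(\omega\mathsf g_1)$, according to whether $\operatorname{Re}\psi$ or $\operatorname{Im}\psi$ has the larger $L^q$ norm.
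\end{proof}

\begin{remark}\label{r:all}\rm
For tanh, sigmoid, softplus, erf and GELU we have $g(z)=\int\hat g(t)e^{\ii tz}dt$ with $\hat g$ integrable. Up to scaling and a constant factor, $\hat g$ is a power of $t$ times $t/\sinh t$, $e^{-t^2/2}$ or $(1+t^2)e^{-t^2/2}$. In particular it has constant argument on $t<0$. From $G(\rho,\Omega)=\int\hat g(t)e^{-(\rho t+\Omega)^2/2}dt$ we get, for large $\Omega$,
\[
|G(\rho,\Omega)|\ge c_\rho e^{-C(\Omega+1)^2/\rho^2}-Ce^{-\Omega^2/2},
\]
with $C$ independent of $\rho$. With $\rho_0$ large, \eqref{e:freq} then holds for all large $\Omega$. So $n$ can be any large power of $L$.
\end{remark}

We now include the effect of the kernel flow on the labels. Write $y_t=e^{-t\sK}y$.

\begin{proposition}\label{p:hard}
Fix $0<\nu<1$, and let $A=n^{-1}$ if $\kappa=2$ and $A=n^{-q/2}$ if $\kappa=1$. There is $R$ such that for infinitely many $n$ there are an $R$-regular data set of size $n$ and a sign $\varsigma$ with the following property. For all $t_0,\dots,t_k\in[0,n^{1-\nu}]$, the function $V=X_{y_{t_k}}\cdots X_{y_{t_1}}\phi_{y_{t_0}}$ satisfies
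\[
\varsigma\,\E V\ge n^{-\nu}A,\qquad\E V^2\le n^{\kappa-1+q\nu}A^2 .
\]
If $\kappa=1$, or in the cases of Remark \ref{r:all}, these $n$ include a geometric progression.
\end{proposition}

\begin{proof}
Put $\mu=\nu/(10(q+1))$ and $e_t=y-y_t$. By the spectral theorem, $\|y_t\|,\|e_t\|\le1$ and
\begin{equation}\label{e:spec}
\langle y_t,\sK y_t\rangle\le\langle y,\sK y\rangle,\qquad\|e_t\|^2\le t\langle y,\sK y\rangle,\qquad\langle e_t,\sK e_t\rangle\le\langle e_t,\sK y\rangle .
\end{equation}
In both cases we show that $\E V=(1+o(1))\Lambda(\bar\phi)$, uniformly in the times. To compare multilinear expressions, we change one argument at a time and use \eqref{e:tree} and H\"older's inequality.

\emph{The case $\kappa=2$.} Take the data given by Lemmas \ref{l:rare} and \ref{l:realize}. Then $|\Lambda(\bar\phi)|\gtrsim n^{-1-\nu/10}$ and $\|\phi_y\|_2\lesssim n^{-1/2}$. Lemma \ref{l:interp} gives $\langle y,\sK y\rangle\le n^{-1+o(1)}$. By \eqref{e:L2K}, \eqref{e:spec} and the same lemma,
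\[
\|\phi_{y_t}\|_{k,s}\le n^{-1/s+o(1)}\qquad(s\ge2).
\]
Taking $s=2q$ gives $\E V^2\le n^{-1+o(1)}$. Taking $s=q$ and using \eqref{e:realize} gives
\[
|\Lambda(\phi_y)-\Lambda(\bar\phi)|\le n^{-1/2-k/q+o(1)}\le n^{-5/4+o(1)}.
\]
By \eqref{e:triv} and \eqref{e:spec}, $\|\phi_{e_t}\|_{k,S}\le n^{-\nu/2+o(1)}$ for every $S$. H\"older's inequality with $1/S+k/s=1$ and $S$ arbitrarily large yields $|\E V-\Lambda(\phi_y)|\le n^{-1-\nu/2+o(1)}$. Both errors are $o(|\Lambda(\bar\phi)|)$.

\emph{The case $\kappa=1$.} Let $n$ be any large integer, and let $d\asymp n^{1-\nu/2}$ be even. Apply Lemma \ref{l:realize} with $\zeta_0=1$, with $\xi$ the $\ell$-th coordinate vector of $\R^d$ for a uniform $\ell\le d$, and with $\chi=(-1)^\ell$. Since the signs sum to zero,
\[
U=\frac ad\sum_{\ell=1}^d(-1)^\ell\bar g(w_\ell),\qquad\bar g(u)=\E g(u+Z)-\E g(\sqrt2Z).
\]
The variables $\bar g(w_\ell)$ are centered. They are not zero, because Gaussian convolution is injective on bounded functions. So $\|U\|_q\ge\|U\|_2\asymp d^{-1/2}$. It follows that $|\Lambda(\bar\phi)|\gtrsim n^{-\nu/10}d^{-q/2}$ and $\|\phi_y\|_2\lesssim d^{-1/2}$.

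As before, Lemma \ref{l:interp} gives $\|\phi_{y_t}\|_{k,s}\le d^{-1/2}n^{o(1)}$, now for every $s$. Hence
\[
\E V^2\le d^{-q}n^{o(1)},\qquad|\Lambda(\phi_y)-\Lambda(\bar\phi)|\le d^{-q/2}n^{-\nu/4+o(1)},\qquad \|e_t\|\le n^{-\nu/4+o(1)}.
\]
Next, $|\E[\nabla\phi_{x_\al}\cdot\nabla\bar\phi]|\lesssim1/d$ for each $\al$. Indeed, $\phi_{x_\al}$ depends on only one of $w_1,\dots,w_d$, and the other $d-1$ terms of $\bar\phi$ contribute zero because $\bar g(w_\ell)$ is centered. By \eqref{e:spec} and \eqref{e:realize},
\[
\langle e_t,\sK e_t\rangle\le\E[\nabla\phi_{e_t}\cdot\nabla\phi_y]\lesssim\frac{\|e_t\|}d+n^{-1/2}\langle e_t,\sK e_t\rangle^{1/2}.
\]
Thus $\langle e_t,\sK e_t\rangle\le d^{-1}n^{-\nu/4+o(1)}$, and Lemma \ref{l:interp} gives $\|\phi_{e_t}\|_{k,q}\le d^{-1/2}n^{-\nu/8+o(1)}$. Therefore $|\E V-\Lambda(\phi_y)|\le d^{-q/2}n^{-\nu/8+o(1)}$. Again both errors are $o(|\Lambda(\bar\phi)|)$.
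\end{proof}

\section{A Priori Estimates}\label{s:prior}

In this appendix Assumptions \ref{a:sigma} and \ref{a:data} hold, and $T=m^\tau$ with $0<\tau<1/\kappa$. Set
\[
h=\sqrt{T/m},\qquad\Gamma=T^{(\kappa-1)/2},\qquad\delta=\Gamma h=\sqrt{T^\kappa/m}.
\]
Thus $\delta$ is a fixed negative power of $m$. Recall $\cM$ from \eqref{e:defM}. Our goal is the following expansion.

\begin{proposition}\label{p:expand}
For every $\eps>0$, with high probability the truncated NTH has a solution on $[0,T]$ and
\[
\sup_{t\le T}\|\cM(t)\|\le m^\eps\delta^{k-1},\qquad\sup_{t\le T}\|f(t)-\tilde f(t)-\cM(t)\|\le m^\eps\delta^k .
\]
\end{proposition}

Write $Y\prec b$ if $\|Y\|_s\le C_{s,\eps}m^\eps b$ for all $s$ and $\eps>0$, uniformly in any indices and in the data. This relation is preserved by products and by maxima over polynomially many variables. It implies $|Y|\le m^\eps b$ with high probability.

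Let $J$ be a large constant, chosen at the end. For $v\in\R^n$, define
\[
|v|_*^2=\langle v,\sK v\rangle+\frac{\|v\|^2}T,\qquad[v]_i^2=|v|_*^2+\sum_{j=1}^J|\nabla^j\phi_v(\theta_i)|^2 .
\]
For a path $u:[0,T]\to\R^n$, define
\[
\|u\|_\cH^2=\int_0^T|u(t)|_*^2\,dt,\qquad\loc u_i^2=\int_0^T[u(t)]_i^2\,dt,\qquad\|u\|_\cE=\|u\|_\cH+\sup_t\|u(t)\|.
\]
Let $\|\cdot\|_{\cH'}$ be the Hilbert norm dual to $\|\cdot\|_\cH$ under the pairing $\int_0^T\langle\cdot,\cdot\rangle\,dt$. If $\partial_tu=-\sK u+F$, then
\[
\tfrac12\|u(t)\|^2+\int_0^t\langle u,\sK u\rangle\le\tfrac12\|u(0)\|^2+\|u\|_\cH\|F\|_{\cH'} .
\]
Since $\|u\|_\cH^2\le\int_0^T\langle u,\sK u\rangle+\sup_t\|u\|^2$, this gives the energy estimate
\begin{equation}\label{e:energy}
\|e^{-t\sK}u_0+\cL F\|_\cE\lesssim\|u_0\|+\|F\|_{\cH'} .
\end{equation}

\begin{lemma}\label{l:frame}
For deterministic $v$ we have $[v]_i\prec\Gamma|v|_*$. Moreover, there is a random $\Xi\ge1$ with $\Xi\prec1$ such that for all paths $u$ and all $i$,
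\begin{equation}\label{e:frame}
\loc u_i\le\Xi\sqrt T\|u\|_\cH,\qquad\frac1m\sum_i\loc u_i^2\le\Xi^2\|u\|_\cH^2,\qquad\|(N_1-\sK)u\|_{\cH'}\le\Xi h\|u\|_\cH .
\end{equation}
\end{lemma}

\begin{proof}
Let $B_i=B(\theta_i)$. By \eqref{e:triv}, $[v]_i\lesssim B_i\sqrt T|v|_*$. This gives the first bound in \eqref{e:frame}, and the first claim when $\kappa=2$.

Normalize $|v|_*=T^{-1/2}$. Then $\|v\|\le1$, and $\|\phi_v\|_2\le T^{-1/2}$ by \eqref{e:L2K}. Lemma \ref{l:interp} gives the first claim when $\kappa=1$. In both cases it gives $\E[v]_i^2\lesssim m^\eps|v|_*^2$.

In an orthonormal basis for $|\cdot|_*$, the forms $[\cdot]_i^2$ are therefore i.i.d.\ positive semidefinite $n\times n$ matrices $A_i$, with $\|A_i\|_{\rm op}\lesssim B_i^2T$ and $\|\E A_i\|_{\rm op}\lesssim m^\eps$. For such matrices with $\|A_i\|_{\rm op}\le b$ and $\|\E A_i\|_{\rm op}\le b'$, the matrix Bernstein inequality \cite{Tr} gives
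\[
\PP\Big(\Big\|\frac1m\sum_iA_i-\E A_1\Big\|_{\rm op}\ge z\Big)\le2n\exp\Big(-\frac{mz^2}{2bb'+bz}\Big).
\]
Apply this after truncating to $B_i\le m^\eps$. The truncation has a negligible effect because all moments of $B_i$ are bounded. We obtain $\|m^{-1}\sum_iA_i-\E A_1\|_{\rm op}\prec h$, which gives the second bound. The same argument for the smaller forms $|\nabla\phi_v(\theta_i)|^2$, whose average is $\langle v,N_1v\rangle$, gives the third.
\end{proof}

By \eqref{e:tree}, \eqref{e:defN} and the Cauchy--Schwarz inequality in each time variable, for every path $v$,
\begin{equation}\label{e:N0}
\Big|\int_0^T\langle v,N_{j,i}(u_1,\dots,u_j)\rangle\,dt\Big|\lesssim\frac{h^{j-1}}m\loc v_i\prod_{l=1}^j\loc{u_l}_i .
\end{equation}
Combining this with \eqref{e:frame} gives, for any set $I$ of neurons and any $l_0\le j$,
\begin{align}
\Big\|\sum_{i\in I}N_{j,i}(u_1,\dots,u_j)\Big\|_{\cH'}&\lesssim\Xi^2h^{j-1}\|u_{l_0}\|_\cH\prod_{l\ne l_0}\max_i\loc{u_l}_i,\label{e:Nsum}\\
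\|N_{j,i}(u_1,\dots,u_j)\|_{\cH'}&\lesssim\Xi\,m^{-1/2}h^j\prod_l\loc{u_l}_i .\label{e:None}
\end{align}

To use these bounds we must control $\loc u_i$ for paths that depend on the initialization. Call a random path $u$ \emph{tame of size $b$} if there are paths $u^{(i)}$, $i\le m$, such that
\begin{itemize}
\item $u^{(i)}$ is a function of the neurons other than $\theta_i$;
\item $\|u\|_\cE\prec b$ and $\|u-u^{(i)}\|_\cE\prec b/\sqrt m$;
\item for fixed $w_1,\dots,w_m$, the paths $u$ and $u^{(i)}$ are polynomials of bounded degree in $a_1,\dots,a_m$.
\end{itemize}
For such a path and all $i,i'$,
\begin{equation}\label{e:deloc}
\loc{u-u^{(i)}}_{i'}\prec hb,\qquad\loc u_{i'}+\loc{u^{(i)}}_{i'}\prec\Gamma b .
\end{equation}
The first bound follows from \eqref{e:frame}. For the second, condition on the neurons other than $\theta_{i'}$. The first claim of Lemma \ref{l:frame} and Minkowski's inequality give $\loc{u^{(i')}}_{i'}\prec\Gamma b$. Now use the first bound and the triangle inequality.

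The path $r^0$ is tame of size $1$. This follows from \eqref{e:energy}, since $\|f(0)\|\prec1$ and deleting one neuron changes $f(0)$ by a vector of norm $\prec m^{-1/2}$.

\begin{lemma}\label{l:tame}
Let $u_1,\dots,u_j$ be tame of size $1$.
\begin{enumerate}
\item[(i)] $\cL(N_1-\sK)u_1$ is tame of size $\delta$. For $j\ge2$, $\cL N_j(u_1,\dots,u_j)$ is tame of size $\delta^{j-1}$.
\item[(ii)] If $j$ is even, then $\|\cL N_j(u_1,\dots,u_j)\|_\cE\prec h\delta^{j-1}\le\delta^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:energy}, it suffices to estimate $\cH'$ norms before applying $\cL$. The polynomial dependence on the $a_i$ is clear from \eqref{e:defN}.

(i) Let $j\ge2$. The size bound follows from \eqref{e:Nsum} and \eqref{e:deloc}. As the version without neuron $i$, take $\sum_{i'\ne i}N_{j,i'}(u_1^{(i)},\dots,u_j^{(i)})$. Dropping the $i$-th term costs $\prec m^{-1/2}\delta^j$, by \eqref{e:None}. Replacing one $u_l$ by $u_l^{(i)}$ costs $\prec m^{-1/2}\delta^{j-1}$, by \eqref{e:Nsum} with $l_0=l$.

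For $j=1$ the size bound is in \eqref{e:frame}. Take $(\sum_{i'\ne i}N_{1,i'}-\sK)u_1^{(i)}$ as the version without neuron $i$. The difference is $(N_1-\sK)(u_1-u_1^{(i)})+N_{1,i}(u_1^{(i)})$, whose norm is $\prec m^{-1/2}\delta$.

(ii) Let $Y_i=N_{j,i}(u_1^{(i)},\dots,u_j^{(i)})$. By \eqref{e:N0}, \eqref{e:deloc} and the bound $m^{-1}\sum_i\loc v_i\le\Xi\|v\|_\cH$,
\[
\Big\|N_j(u_1,\dots,u_j)-\sum_iY_i\Big\|_{\cH'}\prec h^{j-1}\cdot h\,\Gamma^{j-1}=h\delta^{j-1}.
\]
By \eqref{e:frame} and \eqref{e:deloc}, $\sum_i\loc{u_1^{(i)}}_i^2\prec m$. So \eqref{e:None} gives $\sum_i\|Y_i\|_{\cH'}^2\prec h^2\delta^{2j-2}$.

Each tree in \eqref{e:defN} has $j+1$ factors linear in $a_i$, and each edge in the $a$ direction removes two powers of $a_i$. Since $j$ is even and $u_l^{(i)}$ does not involve $a_i$, the path $Y_i$ is odd in $a_i$.

Condition on all $w_l$ and $|a_l|$, and let $\E'$ be the expectation over the signs of the $a_l$. Expand $Y_i=\sum_S\widehat Y_i(S)\prod_{l\in S}\operatorname{sgn}a_l$. Only sets with $i\in S$ and $|S|\le C$ occur. Hence
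\[
\E'\Big\|\sum_iY_i\Big\|_{\cH'}^2=\sum_S\Big\|\sum_{i\in S}\widehat Y_i(S)\Big\|_{\cH'}^2\le C\,\E'\sum_i\|Y_i\|_{\cH'}^2 .
\]
Hypercontractivity in the signs extends this to all conditional moments. Taking expectations gives $\|\sum_iY_i\|_{\cH'}\prec h\delta^{j-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:expand}]
\emph{Step 1: Picard iterates.} For $P\ge2$, define
\[
\cN_P(u)=(N_1-\sK)u+\sum_{j=2}^{P-1}N_j(u),\qquad r_P^0=r^0,\qquad r_P^{l+1}=r^0-\cL\cN_P(r_P^l).
\]
Equation \eqref{e:trunc} says that $\tilde r=r^0-\cL\cN_p(\tilde r)$. By Lemma \ref{l:tame}(i), multilinearity and induction, for each fixed $l$ the path $r_P^l$ is tame of size $1$, and $r_P^{l+1}-r_P^l$ is tame of size $\delta^{l+1}$.

If two paths satisfy $\loc u_i,\loc{u'}_i\le\Theta\Gamma$ for all $i$, with $\Theta\ge1$, then \eqref{e:frame} and \eqref{e:Nsum} give
\begin{equation}\label{e:lip}
\|\cN_P(u)-\cN_P(u')\|_{\cH'}\lesssim\Xi^2\Theta^P\delta\,\|u-u'\|_\cH .
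\end{equation}

\emph{Step 2: comparing two levels.} Fix $P>k$, and let $e^l=r_p^l-r_P^l$. Then $e^0=0$ and
\[
e^{l+1}=\cL\big[\cN_p(r_P^l)-\cN_p(r_p^l)\big]+\cL\sum_{j=p}^{P-1}N_j(r_P^l).
\]
On tame arguments of size $1$, Lemma \ref{l:tame} gives $\|\cL N_j\|_\cE\prec\delta^{k-1}$ for $j\in\{k-1,k\}$. Here part (ii) is used for the even index $k-1$. For $j>k$ the bound is $\delta^k$. In particular $\|\cM\|_\cE\prec\delta^{k-1}$, which is the first claim.

Since $r_P^l-r^0$ is tame of size $\delta$, the last term in the recursion differs from $\cM$ by a path of norm $\prec\delta^k$. By \eqref{e:lip} and induction, $\|e^l\|_\cE\prec\delta^{k-1}$. Using \eqref{e:lip} once more,
\begin{equation}\label{e:levels}
\|r_p^l-r_P^l-\cM\|_\cE\prec\delta^k\qquad(l\ge1).
\end{equation}

\emph{Step 3: comparing with the exact solutions.} Choose $P=l$ so large that $\delta^{P-1}\le m^{-2}\delta^k$. Then choose $J$ so that $\delta^{(J-P)/2}\le m^{-1}$. Let $\eta>0$ be small. We work on the high probability event on which $\Xi$, all $B_i$, and the quantities
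\[
\|r_{P'}^l\|_\cE,\qquad\Gamma^{-1}\loc{r_{P'}^l}_i,\qquad\delta^{-l-1}\|r_{P'}^{l+1}-r_{P'}^l\|_\cE\qquad(P'\in\{p,P\})
\]
are at most $m^\eta$. The maps $\cL$ and $N_j$ involve only past values. So the deterministic estimates above hold on every $[0,T']\subset[0,T]$, with the same norm $|\cdot|_*$ and the same constants.

The gradient flow exists for all time, by energy dissipation. Let $r=y-f$. Let $T'\le T$ be the largest time such that on $[0,T']$,
\begin{equation}\label{e:boot}
\|r-r_P^l\|_\cE\le m^{-1},\qquad\max_i|\theta_i(t)-\theta_i|\le\delta^{1/2}.
\end{equation}
On this interval $\|r\|_\cH\le2m^\eta$, and $\loc r_i\le2m^\eta\Gamma$ by \eqref{e:frame}. Taylor's theorem around $\theta_i$, using derivatives up to order $J$, gives for $1\le j\le P$ and all $v$
\begin{equation}\label{e:moved}
|\nabla^j\phi_v(\theta_i(t))|\lesssim[v]_i+B_i\,\delta^{(J-P)/2}\|v\|\lesssim[v]_i .
\end{equation}
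The last step uses $\|v\|\le\sqrt T|v|_*$. Since $\partial_t\theta_i=m^{-1/2}\nabla\phi_{r(t)}(\theta_i(t))$, it follows that
\[
|\theta_i(t)-\theta_i|\lesssim h\loc r_i\lesssim m^\eta\delta .
\]

Repeated integration of the exact hierarchy \eqref{e:NTH} gives $\partial_tr=-\sum_{j<P}N_j(r)-\cR$. Here $\cR$ is given by the formula for $N_P(r)$, with $\theta_i(t_P)$ in place of $\theta_i$. By \eqref{e:moved}, the bounds \eqref{e:N0} and \eqref{e:Nsum} apply to $\cR$. So $\|\cR\|_{\cH'}\le m^{C\eta}\delta^{P-1}$, with $C$ independent of $\eta$. Now
\[
r-r_P^l=-\cL\big[\cN_P(r)-\cN_P(r_P^l)+\cR\big]+(r_P^{l+1}-r_P^l).
\]
By \eqref{e:energy} and \eqref{e:lip},
\[
\|r-r_P^l\|_\cE\le m^{C\eta}\big(\delta\,\|r-r_P^l\|_\cE+\delta^{P-1}\big).
\]
For small $\eta$ and large $m$, this gives $\|r-r_P^l\|_\cE\le m^{-3/2}\delta^k$. Both inequalities in \eqref{e:boot} are thus strict at $T'$. By continuity, $T'=T$.

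The same argument applies to $\tilde r$ and $r_p^l$, with $\cR=0$ and without the condition on the neurons. It gives $\|\tilde r-r_p^l\|_\cE\le m^{-3/2}\delta^k$ for as long as $\tilde r$ exists in $[0,T]$. The truncated kernels are iterated integrals of $\tilde r$, so they stay bounded and the solution extends to $T$. Since $f-\tilde f=\tilde r-r$, the second claim follows from \eqref{e:levels}.
\end{proof}

\section{Proof of Theorems \ref{t:lower} and \ref{t:upper}, and Corollary \ref{c:width}}\label{s:proofs}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $\nu>0$ be small in terms of $p,\tau,\eps$, and take the data sets of Proposition \ref{p:hard}. Consider the widths $m$ for which one of their sizes $n$ satisfies
\[
T\le n^{1-\nu}\le CT,
\]
with $C$ a large constant. There are infinitely many such widths. If the sizes include a geometric progression, every large width qualifies. For small $\nu$ and large $m$ we have $T\le n\le m^\eps T$ and $n^\kappa\le m$.

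Train on the labels $zy$, where $z\in[0,1]$. These data are still $R$-regular, and $r^0(t)=zy_t-e^{-t\sK}f(0)$. Hence $\pi(z)=\langle y,\cM(T)\rangle$ is a random polynomial in $z$ of degree at most $k$. By \eqref{e:defN} and \eqref{e:defM}, the coefficient of $z^k$ is
\[
\pi_k=m^{-(k-1)/2}\,\frac1m\sum_{i=1}^m\int_{T>t_1>\dots>t_k>0}V(\theta_i)\,dt_1\cdots dt_k,
\]
where $V$ is as in Proposition \ref{p:hard}, with $t_0=T-t_1$.

This is an average of i.i.d.\ terms. By that proposition,
\[
|\E\pi_k|\ge\frac{T^kn^{-\nu}A}{k!\,m^{(k-1)/2}}\gtrsim n^{-q\nu}\delta^{k-1},\qquad
\frac{\operatorname{Var}\pi_k}{(\E\pi_k)^2}\le\frac{n^{\kappa-1+(q+2)\nu}}m=o(1).
\]
In the first estimate we used $T^kA\gtrsim n^{-k\nu}T^{\kappa(k-1)/2}$, which holds for both values of $\kappa$. By Chebyshev's inequality, $|\pi_k|\gtrsim n^{-q\nu}\delta^{k-1}$ with probability $1-o(1)$.

On this event, $|\pi(z)|\ge n^{-k\nu}|\pi_k|$ unless $z$ is within $n^{-\nu}$ of one of the $k$ complex roots of $\pi$. The exceptional $z\in[0,1]$ have measure at most $2kn^{-\nu}$. By Fubini's theorem there is a deterministic $z\in[0,1]$ such that $|\pi(z)|\gtrsim n^{-2q\nu}\delta^{k-1}$ with probability $1-o(1)$.

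Fix this $z$. Since $\|y\|\le1$ and $n\le m$, Proposition \ref{p:expand} gives, with probability $1-o(1)$,
\[
\|f(T)-\tilde f(T)\|\ge|\pi(z)|-m^\nu\delta^k\ge\big(cm^{-2q\nu}-m^\nu\delta\big)\delta^{k-1}.
\]
Here $\delta=m^{-(1-\kappa\tau)/2}$ and $\delta^{k-1}=(T^\kappa/m)^{\lfloor p/2\rfloor}$. For small $\nu$ and large $m$, the bracket is at least $m^{-\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Add the two bounds of Proposition \ref{p:expand}, applied with $\eps/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:width}]
Let $\gamma_p=\kappa+1/p$. We have $\Delta(t)=\sqrt n\,\|f(t)-\tilde f(t)\|$, and for $T=m^\tau$,
\[
\sqrt T\,(T^\kappa/m)^{p/2}=m^{\frac p2(\tau\gamma_p-1)}.
\]
For (i), choose $1/\gamma<\tau<1/\gamma_p$. For large $m$, both $n$ and $n(\ln n)^2$ are at most $T$, and the exponent above is negative. Apply Theorem \ref{t:upper} with small $\eps$.

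For (ii), choose $1/\gamma_p<\tau<\min\{1/\gamma,1/\kappa\}$, so that the exponent is positive. Apply Theorem \ref{t:lower} with $\eps$ smaller than this exponent and smaller than $1/\gamma-\tau$. Then $T\le n\le m^{1/\gamma}$, and $\Delta(T)\to\infty$ in probability.
\end{proof}

\end{document}
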